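# RELAXATION OF ONE-DIMENSIONAL NONLINEAR PARABOLIC CONTROL PROBLEMS WITH CONTROLS IN THE FLUX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonconvex optimal control problem for a scalar quasilinear parabolic equation in one space dimension. The flux, the source and the cost may all depend on the control and on the gradient of the state, so convexification in the control no longer yields optimal pairs. For compact control sets, under uniform monotonicity, growth and Lipschitz hypotheses, we find the exact relaxed problem and show that it is admissible. Its integrand is the envelope by functions which are convex in (gradient, source) and in (flux, source). The main step is a positive answer to the parabolic analogue of Morrey's problem in this setting: every separately convex function on $\mathbb R^2$ is quasiconvex with respect to $(\varphi_{zz},\varphi_t)$.

## 1. Introduction

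Let $T=[0,b]$, $\Omega=(0,1)$ and $Q=(0,b)\times\Omega$, and write $\omega=(t,z)$ for points of $Q$. The subject of this paper is the following optimal control problem with a scalar state:

$$
\begin{cases}
J(x,u)=\displaystyle\int_Q L(\omega,x,x_z,u)\,d\omega\longrightarrow\inf=m,\\
\text{subject to}\\
x_t-\partial_z\big(a(\omega,x,x_z,u)\big)=g(\omega,x,x_z,u)\ \text{ in }Q,\\
x|_{T\times\partial\Omega}=0,\quad x(0)=x_0,\quad u(\omega)\in U(\omega,x(\omega))\ \text{ a.e.}
\end{cases}\tag{1.1}
$$

No convexity is assumed, so (1.1) may have no solution and one looks for a relaxed problem. Following Gasiński–Papageorgiou [3], we call a relaxation *admissible* when:

(a) it contains the original system;

(b) each of its states is a limit of original states in $C(T;L^2(\Omega))$;

(c) it has a solution, and its value is $m$.

For monotone equations on an evolution triple $(X,H,X^*)$, an admissible relaxation free of Young measures is obtained in [3] from the convex hull of the control set and the second conjugate of the cost. There the control acts through $H$ and the cost is continuous on $H$. In (1.1) the control acts through $X^*$ and the cost depends on the gradient. The gradient then oscillates with the control, and convexification fails (Example 4.8).

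What should replace the second conjugate? For linear two-phase conduction with quadratic costs, relaxations have been computed by homogenization and div–curl Young measures; see Münch–Pedregal–Periago [13] and Pedregal [14]. For general integrands under anisotropic or parabolic constraints, Prosinski [16] and Schiffer–Xylander [17] characterize lower semicontinuity by quasiconvexity conditions, which involve all test functions. Whether such a condition reduces to convexity along certain lines is a problem of Morrey's type [10]. For gradients the answer is in general negative (Šverák [19]). It is positive for diagonal matrices (Müller [11], on a question of Tartar [20]) and for triangular $2\times2$ matrices (Harris–Kirchheim–Lin [5]). In these two cases only frequencies near the coordinate axes occur, whereas a parabolic equation allows travelling waves of every speed.

We show that the answer for (1.1) is nevertheless positive. Theorem 3.3 states that

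$$\int_{\mathbb R^2}\big(f(\xi+\varphi_{zz},\sigma+\varphi_t)-f(\xi,\sigma)\big)\,d\omega\ge0\tag{1.2}$$

for every separately convex $f:\mathbb R^2\to\mathbb R$ and every $\varphi\in C_c^\infty(\mathbb R^2)$. From this we obtain, under the monotonicity, growth, compactness and Lipschitz hypotheses of Section 2, the exact relaxation of (1.1) and its admissibility (Theorem 4.6). The relaxed integrand is a pointwise envelope on $\mathbb R^3$. Its definition involves neither Young measures nor cell problems. We make no claim for systems or for several space dimensions (see Remark 4.10).

The proof of (1.2) counts connected components of the sublevel sets of $\varphi$ tilted by parabolic polynomials. Integrated counts of components go back to Kronrod [8], and related sums over pairs of points occur in Ambartzumian's integral geometry [1]. Critical points of tilted potentials were used by Šverák [18] to prove quasiconvexity of particular integrands. The closest work in method is that of Guerra [4], who counts separating saddles to treat the Burkholder function on symmetric matrices. The new ingredients here are Propositions 3.1 and 3.2, which handle all separately convex functions at once.

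## 2. Mathematical background and hypotheses

Let $2\le p<\infty$, $p'=p/(p-1)$, $X=W_0^{1,p}(\Omega)$, $H=L^2(\Omega)$ and $Q_t=(0,t)\times\Omega$. The space

$$W_p=\{x\in L^p(T;X):x_t\in L^{p'}(T;X^*)\}$$

embeds continuously in $C(T;H)$ and compactly in $L^p(Q)$. We put $Z=L^p(Q)\times L^{p'}(Q)\times L^{p'}(Q)$. Standard measurable selection theorems (see Hu–Papageorgiou [6]) are used without comment.

Young measures appear only in proofs, through the following facts (see Müller [12, Section 3]). A sequence $\zeta_n$ bounded in $L^s(Q;\mathbb R^d)$, $s>1$, has a subsequence generating a Young measure $\nu=(\nu_\omega)$. For a Carathéodory function $F\ge0$ we then have

$$\liminf_n\int_QF(\omega,\zeta_n)\,d\omega\ge\int_Q\langle\nu_\omega,F(\omega,\cdot)\rangle\,d\omega.$$

If $F$ has any sign and $F(\cdot,\zeta_n)$ is uniformly integrable, it converges weakly in $L^1$ to $\langle\nu,F\rangle$. If also $x_n\to x$ in measure, then $(x_n,\zeta_n)$ generates $\delta_x\otimes\nu$.

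We need one fact about graphs. Components of a set of vertices are always those of the induced subgraph.

**Lemma 2.1.** *Let $w$ be a real function on the vertices of a finite connected graph. For an edge $e$, let $w(e)$ be the larger of the values at its ends. Let $\kappa(c)$ be the number of components of $\{w\le c\}$. Then for every $c_*\in\mathbb R$,*

$$\int_{\mathbb R}\big(\kappa(c)-1_{\{c\ge c_*\}}\big)\,dc=c_*-\sum_vw(v)+\min_{\mathcal T}\sum_{e\in\mathcal T}w(e),$$

*where $\mathcal T$ runs over the spanning trees.*

*Proof.* For every spanning tree,
$$\kappa(c)\le\#\{v:w(v)\le c\}-\#\{e\in\mathcal T:w(e)\le c\}.$$
Equality holds for all $c$ if $\mathcal T$ is built by taking the edges in increasing order and rejecting those which close a cycle (Kruskal [9]). Integrate in $c$, recalling that a tree has one edge fewer than it has vertices. ∎

A function on $\mathbb R^2$ is *separately convex* if it is convex in each variable. We write points of $\mathbb R^3$ as $\zeta=(\xi,\sigma,\rho)$, standing for gradient, flux and source, and put
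$$[\zeta]=|\xi|^p+|\sigma|^{p'}+|\rho|^{p'}.$$
We call $f:\mathbb R^3\to\mathbb R$ *biconvex* if it is convex in $(\xi,\rho)$ for each $\sigma$ and convex in $(\sigma,\rho)$ for each $\xi$. Functions of both kinds are locally Lipschitz. Let $\mathcal F$ be the set of biconvex $f$ with $|f|\le C_f(1+[\zeta])$. Note that $\pm\xi\sigma\in\mathcal F$. For $F:\mathbb R^3\to[0,+\infty]$ and $K\subseteq\mathbb R^3$ we define

$$F^{bc}=\sup\{f\in\mathcal F:f\le F\},$$
$$K^{bc}=\{\zeta:f(\zeta)\le0\text{ for all }f\in\mathcal F\text{ with }f|_K\le0\}.$$

The controls take values in $Y=Y_1\times Y_2$, where $Y_1,Y_2$ are nonempty compact subsets of Euclidean spaces. We write $u=(u^1,u^2)$, and $u\sim v$ means $u^1=v^1$. In the following hypotheses $k,c_0>0$ and $1\le\gamma\in L^p(Q)$.

**H(a,g):** $a,g:Q\times\mathbb R\times\mathbb R\times Y\to\mathbb R$ are Carathéodory functions such that:

(i) $|a(\omega,x,\xi,u)|+|g(\omega,x,\xi,u)|\le k(\gamma(\omega)+|x|+|\xi|)^{p-1}$;

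(ii) whenever $u\sim v$,
$$
\begin{aligned}
&\big(a(\omega,x,\xi,u)-a(\omega,y,\eta,v)\big)(\xi-\eta)-\big(g(\omega,x,\xi,u)-g(\omega,y,\eta,v)\big)(x-y)\\
&\qquad\ge c_0|\xi-\eta|^p-k\big(|x-y|^2+|u-v|^2\big).
\end{aligned}
$$

**H(U):** $U(\omega,x)=Y_1\times U_2(\omega,x)$, where $U_2(\omega,x)\subseteq Y_2$ is nonempty and compact, measurable in $\omega$, and $k$-Lipschitz in $x$ for the Hausdorff metric.

**H(L):** $L:Q\times\mathbb R\times\mathbb R\times Y\to\mathbb R$ is a Carathéodory function such that:

(i) $0\le L(\omega,x,\xi,u)\le k(\gamma(\omega)+|x|+|\xi|)^p$;

(ii) whenever $u\sim v$,
$$|L(\omega,x,\xi,u)-L(\omega,y,\eta,v)|\le k(\gamma(\omega)+|x|+|y|+|\xi|+|\eta|)^{p-1}\big(|x-y|+|\xi-\eta|+|u-v|\big).$$

**H₀:** $x_0\in H$.

We refer to these together as **(H)**.

**Remark 2.2.** The component $u^2$ carries the feedback constraint, while $u^1$ may be a coefficient. For example, H(a,g)(ii) holds for $a=u^1|\xi|^{p-2}\xi$ with $Y_1\subset(0,\infty)$, if $g$ is independent of $\xi$ and uniformly Lipschitz in $(x,u^2)$. For $p=2$ it holds whenever $a,g$ are uniformly Lipschitz in $(x,\xi,u^2)$ and $\partial_\xi a$ has a positive lower bound.

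Let $P$ be the set of pairs $(x,u)$, with $x\in W_p$ and $u$ measurable, which satisfy the constraints of (1.1).

**Lemma 2.3.** *Assume (H).*

(i) *For every measurable $u:Q\to Y$, the initial-boundary value problem in (1.1) has a unique solution $\mathcal S(u)\in W_p$. These solutions form a bounded set in $W_p$. If $u\sim v$ a.e. and $d=\mathcal S(u)-\mathcal S(v)$, then*
$$\|d(t)\|_H^2+\int_{Q_t}|d_z|^p\le C\int_{Q_t}|u-v|^2\qquad(t\in T).\tag{2.1}$$

(ii) *Let $y\in L^2(Q)$ and let $v$ be a measurable selection of $U(\cdot,y(\cdot))$. Then there is $(x,u)\in P$ with $u\sim v$ and $\|u-v\|_{L^2(Q)}\le C\|\mathcal S(v)-y\|_{L^2(Q)}$. In particular $P\ne\emptyset$.*

*Proof.* (i) The operator $A(t,x)=-\partial_za-g$ from $X$ to $X^*$ is measurable in $t$ and hemicontinuous, and $A(t,\cdot)+kI$ is monotone. With constants independent of $u$,
$$\|A(t,x)\|_{X^*}\le C(\|\gamma(t,\cdot)\|_p+\|x_z\|_p)^{p-1},$$
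$$\langle A(t,x),x\rangle\ge\tfrac{c_0}2\|x_z\|_p^p-k\|x\|_H^2-C\|\gamma(t,\cdot)\|_p^p.$$
Under these conditions the Cauchy problem has a unique solution in $W_p$ (see Prévôt–Röckner [15, Theorem 4.2.4], with zero noise). The uniform bound and (2.1) follow from the energy identity, H(a,g)(ii) and Gronwall's inequality.

(ii) We use Filippov's iteration [2]. Put $u_0=v$, $y_{-1}=y$ and $y_i=\mathcal S(u_i)$. Choose measurable $u_{i+1}\in U(\cdot,y_i)$ with $u_{i+1}\sim u_i$ and $|u_{i+1}-u_i|\le k|y_i-y_{i-1}|$. By (2.1), the functions $d_i(t)=\int_{Q_t}|u_{i+1}-u_i|^2$ satisfy $d_i(t)\le C\int_0^td_{i-1}$. Hence
$$d_i(b)\le\frac{(Cb)^i}{i!}\,k^2\|\mathcal S(v)-y\|^2_{L^2(Q)}.$$
So $u_i$ converges in $L^2(Q)$ to some $u\sim v$ satisfying the stated estimate, and $y_i\to\mathcal S(u)$ in $L^2(Q)$. By H(U), $(\mathcal S(u),u)\in P$. ∎

## 3. An inequality for separately convex functions

Fix $\varphi\in C_c^\infty((0,1)^2)$ and $M>\max\{\|\varphi_{zz}\|_\infty,\|\varphi_t\|_\infty\}$. Let $\mu$ be the image of Lebesgue measure on $(0,1)^2$ under $(\varphi_{zz},\varphi_t)$, and set

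$$D(\xi,\sigma)=\int_{(0,1)^2}(\varphi_{zz}-\xi)^+(\varphi_t-\sigma)^+\,d\omega-(-\xi)^+(-\sigma)^+.$$

In the sense of distributions,

$$\partial_\xi^2\partial_\sigma^2D=\mu-\delta_0.\tag{3.1}$$

We shall write $D$ as the sum of a function convex in $\xi$ and a function convex in $\sigma$. The splitting is first constructed on a grid.

Let $h=1/n$, with $n\ge4$ so large that $\varphi=0$ for $z\le h$ and for $z\ge1-h$. Consider the rectangular grid graph with vertex set
$$V=(h^2\mathbb Z\times h\mathbb Z)\cap[0,1]^2,\qquad v=(t_v,z_v).$$
*Rows* and *horizontal edges* have constant $t$. *Columns* and *vertical edges* have constant $z$. The columns $z=0$ and $z=1$ are *outer*, and the others are *inner*.

Let $\Gamma_\sigma$ consist of the outer columns together with the row $t=0$ if $\sigma<0$, or the row $t=1$ if $\sigma\ge0$. For $S\subseteq V$, let $N_\sigma(S)$ be the number of components of $S$ which do not meet $\Gamma_\sigma$. Given $\xi,\sigma,q\in\mathbb R$, put

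$$\psi(z)=-\tfrac12\xi z^2-qz,\qquad w(t,z)=\varphi(t,z)-\sigma t+\psi(z),$$

and define

$$\Pi_n(\xi,\sigma)=\iint_{\mathbb R^2}N_\sigma\big(\{v\in V:w(v)\le c\}\big)\,dq\,dc.$$

The integrand vanishes for large $|q|$, since $w$ is then monotone along the rows. For bounded $q$ it vanishes for large $|c|$, since $N_\sigma(\emptyset)=N_\sigma(V)=0$. So $\Pi_n$ is finite.

**Proposition 3.1.** *For every $\sigma$, the function $\Pi_n(\cdot,\sigma)$ is convex.*

*Proof.* Write $N=N_\sigma$. We first show that, for distinct nonadjacent $v,v'\notin S$,

$$N(S\cup\{v,v'\})-N(S\cup\{v'\})\ge N(S\cup\{v\})-N(S).\tag{3.2}$$

Join a new vertex $*$ to all vertices of $\Gamma_\sigma$. Then $S\cup\{*\}$ has $N(S)+1$ components. Adding $v$ changes this number by $1-l$, where $l$ is the number of components containing a neighbour of $v$. Adding $v'$ beforehand gives $v$ no new neighbour and can only merge those components. So $l$ does not increase, and (3.2) follows.

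For $s\in\mathbb R^V$ let $G(s)=N(\{v:s_v\ge0\})$. Let $G_\varepsilon$ be its convolution with a nonnegative mollifier supported in the ball of radius $\varepsilon\le1$. By (3.2),

$$\partial_v\partial_{v'}G_\varepsilon\ge0\quad\text{if }|z_v-z_{v'}|\ge2h.\tag{3.3}$$

We evaluate these functions at
$$s_v=c-w(v)=c+qz_v+\tfrac12\xi z_v^2+\sigma t_v-\varphi(v),$$
with $\xi$ in a bounded interval. The argument given for the finiteness of $\Pi_n$ shows that, for $(q,c)$ outside a fixed compact set, $G$ vanishes on the ball of radius $2$ about $s$. So $G_\varepsilon$ and all its derivatives vanish at such $s$.

Consider the symmetric matrix
$$A_{vv'}=\iint(\partial_v\partial_{v'}G_\varepsilon)(s)\,dq\,dc.$$
The derivatives of $(\partial_vG_\varepsilon)(s)$ with respect to $c$ and $q$ have integral zero. Hence
$$\sum_{v'}A_{vv'}=\sum_{v'}z_{v'}A_{vv'}=0\qquad(v\in V).$$
It follows that $\sum_{v,v'}z_v^iz_{v'}^jA_{vv'}=0$ whenever $\min\{i,j\}\le1$. Therefore

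$$
\begin{aligned}
\frac{d^2}{d\xi^2}\iint G_\varepsilon(s)\,dq\,dc&=\frac14\sum_{v,v'}z_v^2z_{v'}^2A_{vv'}\\
&=\frac1{24}\sum_{v,v'}(z_v-z_{v'})^2\big((z_v-z_{v'})^2-h^2\big)A_{vv'}.
\end{aligned}
$$

The terms with $|z_v-z_{v'}|\in\{0,h\}$ vanish, and the others are nonnegative by (3.3). Thus $\iint G_\varepsilon(s)\,dq\,dc$ is convex in $\xi$.

As $\varepsilon\to0$ we have $G_\varepsilon(s)\to G(s)$ whenever no $s_v$ is zero, hence for a.e. $(q,c)$. Dominated convergence completes the proof. ∎

For a vertical edge $e$ in an inner column, joining $(t,z)$ to $(t',z)$ with $t'=t+h^2$, put

$$\sigma_e=h^{-2}\big(\varphi(t',z)-\varphi(t,z)\big),$$
$$\xi_e=h^{-2}\Big(\max_{\tau\in\{t,t'\}}\big(\varphi(\tau,z+h)-\varphi(\tau,z)\big)-\min_{\tau\in\{t,t'\}}\big(\varphi(\tau,z)-\varphi(\tau,z-h)\big)\Big).$$

Summing over these edges, define

$$D_n(\xi,\sigma)=h^3\sum_e(\xi_e-\xi)^+(\sigma_e-\sigma)^+-(1-h)(-\xi)^+(-\sigma)^+.$$

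Since $(\xi_e,\sigma_e)=(\varphi_{zz},\varphi_t)(t,z)+O(h)$ uniformly, $D_n\to D$ locally uniformly.

**Proposition 3.2.** *For every $\xi$, the function $(D_n-\Pi_n)(\xi,\cdot)$ is convex.*

*Proof.* Differences of $w$ along horizontal edges do not depend on $\sigma$. We discard the finitely many $q$ for which one of them vanishes.

Call the vertical edge joining $(t,z)$ and $(t',z)$ *redundant* if, for a neighbouring column $\tilde z$, both $w(t,\tilde z)<w(t,z)$ and $w(t',\tilde z)<w(t',z)$. Call it *essential* if it lies in an inner column and is not redundant. These notions do not depend on $\sigma$.

An inner vertical edge $e$ is essential exactly when
$$\min_\tau\big(\varphi(\tau,z)-\varphi(\tau,z-h)\big)-\xi h\big(z-\tfrac h2\big)<qh<\max_\tau\big(\varphi(\tau,z+h)-\varphi(\tau,z)\big)-\xi h\big(z+\tfrac h2\big).$$
This defines an interval of values of $q$ of length $h(\xi_e-\xi)^+$. Similarly, the interval
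$$I=\{q:\psi(h)<\psi(0),\ \psi(1-h)<\psi(1)\}$$
has length $(1-h)(-\xi)^+$. Hence $(D_n-\Pi_n)(\xi,\sigma)=\int\Phi_q(\sigma)\,dq$, where

$$\Phi_q(\sigma)=h^2\sum_{e\text{ essential}}(\sigma_e-\sigma)^+-1_I(q)(-\sigma)^+-\int N_\sigma(\{w\le c\})\,dc.$$

It suffices to fix $q$ and prove that $\Phi_q$ is convex on any bounded interval.

If both ends of a redundant edge lie in $\{w\le c\}$, they are joined within that set by two horizontal edges and a parallel edge on which $w$ is strictly smaller. Repeating this replacement, we reach a nonredundant edge. So deleting all redundant edges does not change the components of any sublevel set.

We now construct a connected graph $\mathcal G$, independent of $\sigma$, and a number $c_*$, such that

$$N_\sigma(\{w\le c\})=\kappa(c)-1_{\{c\ge c_*\}},\qquad c_*+1_I(q)(-\sigma)^+\ \text{ is affine in }\sigma.\tag{3.4}$$

Here $\kappa(c)$ is the number of components of $\{w\le c\}$ in $\mathcal G$.

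*Case $q\in I$.* All outer vertical edges are redundant. Let $\mathcal G$ have vertex set $V$, with the horizontal and the essential edges. The function $\psi$ is convex, and along the path $\Gamma_\sigma$ the function $w$ is first nonincreasing and then nondecreasing. So exactly one component of $\{w\le c\}$ meets $\Gamma_\sigma$ when
$$c\ge c_*:=\min_{\Gamma_\sigma}w=\min_v\psi(z_v)-\sigma^+,$$
and none does otherwise. Since $(-\sigma)^+-\sigma^+=-\sigma$, we get (3.4).

*Case $q\notin I$.* Let $\mathcal G$ have the horizontal and the essential edges, and a new vertex $*$ joined to all vertices of the outer columns. Let $w(*)=c_*$ be a constant smaller than all values of $w$ for the $\sigma$ considered. The outer vertical edges are not needed, since their ends are joined through $*$. Thus $\kappa(c)-1_{\{c\ge c_*\}}$ counts the components of the sublevel set in the grid which miss the outer columns.

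In this case the restriction of $\psi$ to the grid has no inner local minimum. From any vertex of the rows $t=0,1$ one can therefore descend along the row to an outer column. So a component which misses the outer columns misses $\Gamma_\sigma$, and (3.4) holds again.

In both cases the vertex values of $w$ are affine in $\sigma$. So are the weights $w(e)$ of Lemma 2.1, except for essential edges, for which
$$w(e)=w(t,z)+h^2(\sigma_e-\sigma)^+.$$
Lemma 2.1 and (3.4) now give

$$\Phi_q(\sigma)=\max_{\mathcal T}\Big(\ell_{\mathcal T}(\sigma)+h^2\sum_{e\text{ essential},\ e\notin\mathcal T}(\sigma_e-\sigma)^+\Big),$$

where $\mathcal T$ runs over the spanning trees of $\mathcal G$ and each $\ell_{\mathcal T}$ is affine. This is a convex function. ∎

**Theorem 3.3.** *If $f:\mathbb R^2\to\mathbb R$ is separately convex, then (1.2) holds for all $(\xi,\sigma)\in\mathbb R^2$ and all real-valued $\varphi\in C_c^\infty(\mathbb R^2)$.*

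*Proof.* Translating and mollifying $f$, we may assume that $f$ is smooth and that the base point is $0$. Separate affine changes of $t$ and $z$ compose $f$ with a diagonal map. So we may also assume $\varphi\in C_c^\infty((0,1)^2)$.

If $|\sigma|>M$, then $w$ decreases along each column towards the row contained in $\Gamma_\sigma$. If $\xi>M$, then $w$ is concave along each row, so from every vertex one can descend to an outer column. Hence

$$\Pi_n=0\quad\text{if }|\sigma|>M\text{ or }\xi>M.\tag{3.5}$$

The convex function $(D_n-\Pi_n)(\xi,\cdot)$ vanishes for $\sigma>M$, so it is nonnegative. Thus $0\le\Pi_n\le D_n$, and a subsequence of $\Pi_n$ converges weakly\* in $L^\infty_{\rm loc}(\mathbb R^2)$ to some $\Pi$. By Propositions 3.1 and 3.2,
$$\alpha=\partial_\xi^2\Pi,\qquad\beta=\partial_\sigma^2(D-\Pi)$$
are nonnegative measures. By (3.1),

$$\mu-\delta_0=\partial_\sigma^2\alpha+\partial_\xi^2\beta.\tag{3.6}$$

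We claim that $\alpha$ and $\beta$ are supported in $[-M,M]^2$. On each of the half-planes $\{\sigma>M\}$, $\{\sigma<-M\}$ and $\{\xi>M\}$, we have $\Pi=0$ by (3.5), and $D$ is affine in $\sigma$. So both measures vanish there.

Now let $\xi<-M$. Since
$$\int\varphi_t=\int\varphi_{zz}=\int\varphi_t\varphi_{zz}=0,$$
we have $D(\xi,\sigma)=0$ for $\sigma<-M$ as well as for $\sigma>M$. Thus, for $0\le\theta\in C_c^\infty(-\infty,-M)$, the function $\sigma\mapsto\int\theta(\xi)(D-\Pi)\,d\xi$ has compact support and a nonnegative second derivative. It must be zero. Hence $\Pi=D$ a.e. on $\{\xi<-M\}$. As $D$ is affine in $\xi$ there, both measures vanish on this half-plane too.

We may therefore apply (3.6) to $f$, and obtain
$$\int f\,d\mu-f(0)=\int f_{\sigma\sigma}\,d\alpha+\int f_{\xi\xi}\,d\beta\ge0.\qquad∎$$

## 4. Admissible relaxation

We collect the dynamics and the cost of (1.1) in

$$K(\omega,x)=\big\{(\xi,a(\omega,x,\xi,u),g(\omega,x,\xi,u)):\xi\in\mathbb R,\ u\in U(\omega,x)\big\},$$
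$$\widehat L(\omega,x,\zeta)=\min\big\{L(\omega,x,\xi,u):u\in U(\omega,x),\ a(\omega,x,\xi,u)=\sigma,\ g(\omega,x,\xi,u)=\rho\big\},$$

with $\min\emptyset=+\infty$. Envelopes are taken with respect to $\zeta$. The relaxed problem is

$$
\begin{cases}
J_r(x,\sigma,\rho)=\displaystyle\int_Q\widehat L^{bc}(\omega,x,x_z,\sigma,\rho)\,d\omega\longrightarrow\inf=m_r,\\
\text{subject to}\\
x_t-\sigma_z=\rho,\quad x(0)=x_0,\quad(x_z,\sigma,\rho)\in K(\omega,x)^{bc}\ \text{ a.e.}
\end{cases}\tag{4.1}
$$

Let $P_r$ be the set of $(x,\sigma,\rho)\in W_p\times L^{p'}(Q)^2$ satisfying these constraints. Measurability of the integrand follows from the next two propositions.

Let $\mathcal E$ be the space of fields $e=(\varphi_{zz},\varphi_t,\theta)$ with $\varphi,\theta\in C_c^\infty(Q)$. We give it the topology generated by the weak topology of $Z$ and the seminorm $\|\varphi_z\|_\infty$.

**Proposition 4.1.** *Let $F:Q\times\mathbb R^3\to\mathbb R$ be Carathéodory, with $0\le F\le C(\Lambda(\omega)+[\zeta])$ and $1\le\Lambda\in L^1(Q)$. Then $F^{bc}$ is jointly measurable and $F^{bc}(\omega,\cdot)\in\mathcal F$. For every $\zeta\in Z$ and every open neighbourhood $O$ of $0$ in $\mathcal E$,*
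$$\inf_{e\in O}\int_QF(\omega,\zeta+e)\le\int_QF^{bc}(\omega,\zeta).$$

*Proof.* We use a form of the Kohn–Strang iteration [7]. Let $(\lambda_i,d_i)$ be a dense sequence in $(0,1)\times\{\zeta:\xi\sigma=0\}$ in which each term recurs infinitely often. Suppressing $\omega$, put $F_0=F$ and

$$F_i(\zeta)=\min\big\{F_{i-1}(\zeta),\ \lambda_iF_{i-1}(\zeta+(1-\lambda_i)d_i)+(1-\lambda_i)F_{i-1}(\zeta-\lambda_id_i)\big\}.\tag{4.2}$$

These Carathéodory functions decrease and stay above every biconvex minorant of $F$. Their limit satisfies the convexity inequality for each $(\lambda_i,d_i)$. Being upper semicontinuous in $\zeta$, it is biconvex. So it belongs to $\mathcal F$ and equals $F^{bc}$.

By dominated convergence, it remains to prove that, for every $i\ge1$ and $e\in O$,

$$\inf_{\tilde e\in O}\int_QF_{i-1}(\omega,\zeta+\tilde e)\le\int_QF_i(\omega,\zeta+e).\tag{4.3}$$

Write $d_i=(d^1,d^2,d^3)$. Take $\chi\in C_c^\infty(Q;[0,1])$ and a smooth $1$-periodic $\vartheta$ with mean zero, and let $\Theta$ be periodic with $\Theta''=\vartheta$. For $l\in\mathbb N$ put

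$$
\begin{aligned}
&\varphi_l=l^{-2}d^1\chi\,\Theta(lz),&&\theta_l=d^3\chi\,\vartheta(lz)&&\text{if }d^2=0,\\
&\varphi_l=l^{-1}d^2\chi\,\Theta'(lt),&&\theta_l=d^3\chi\,\vartheta(lt)&&\text{otherwise.}
\end{aligned}
$$

The corresponding fields $e_l$ tend to $0$ in $\mathcal E$, so $e+e_l\in O$ for large $l$. They differ uniformly by $O(1/l)$ from $\chi\vartheta(lz)d_i$, respectively $\chi\vartheta(lt)d_i$. Hence
$$\int_QF_{i-1}(\omega,\zeta+e+e_l)\longrightarrow\int_Q\int_0^1F_{i-1}\big(\omega,\zeta+e+\chi\vartheta(s)d_i\big)\,ds\,d\omega.$$

Let $\chi$ tend a.e. to the indicator of $\{F_i(\omega,\zeta+e)<F_{i-1}(\omega,\zeta+e)\}$. Let $\vartheta$ tend boundedly and a.e. to the function equal to $1-\lambda_i$ on $(0,\lambda_i)$ and to $-\lambda_i$ on $(\lambda_i,1)$. This gives (4.3). ∎

We approximate $\widehat L$ by finite integrands. Put

$$E(\omega,x,\zeta,u)=|\sigma-a(\omega,x,\xi,u)|^{p'}+|\rho-g(\omega,x,\xi,u)|^{p'},$$
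$$L_j(\omega,x,\zeta)=\min_{u\in U(\omega,x)}\big(L(\omega,x,\xi,u)+jE(\omega,x,\zeta,u)\big),$$

and $\Lambda=(\gamma(\omega)+|x|)^p$. The functions $L_j$ are measurable in $\omega$, continuous in $(x,\zeta)$ and nondecreasing in $j$. They satisfy $0\le L_j\le\widehat L$ and $L_j\le C_j(\Lambda+[\zeta])$.

Taking $y=x$, $v=u$, $\eta=0$ in H(a,g)(ii) and using Young's inequality, we find $\xi\sigma\ge\frac{c_0}2|\xi|^p-C(\Lambda+E)$. By H(a,g)(i), $[\zeta]\le C(\Lambda+E+|\xi|^p)$. So there are $c_1,c_2>0$ such that, for all $u\in Y$,

$$\Lambda+[\zeta]\le B(\zeta)+c_1E,\qquad\text{where }B(\zeta)=c_1\Lambda+c_2\,\xi\sigma.\tag{4.4}$$

For fixed $(\omega,x)$, both $B$ and $-B$ belong to $\mathcal F$.

**Proposition 4.2.** *If hypotheses (H) hold, then $\widehat L^{bc}=\sup_jL_j^{bc}$. Moreover, $0\le\widehat L^{bc}\le CB$ on $K(\omega,x)^{bc}$, and $\widehat L^{bc}=+\infty$ outside this set.*

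*Proof.* Fix $(\omega,x)$. Clearly $L_j^{bc}\le\widehat L^{bc}$. Conversely, let $f\in\mathcal F$ with $f\le\widehat L$. Take $\zeta\in\mathbb R^3$ and $u\in U(\omega,x)$. Evaluate $a,g,L$ at $(\omega,x,\xi,u)$ and put $s=\Lambda+[\zeta]$.

The points $(\sigma,\rho)$ and $(a,g)$ lie in a disc of radius $Cs^{1/p'}$ about the origin. On the disc of twice that radius, the convex function $f(\xi,\cdot,\cdot)$ is bounded in modulus by $Cs$. Its Lipschitz constant on the smaller disc is therefore at most $Cs^{1/p}$. Since $f(\xi,a,g)\le L$, Young's inequality and (4.4) give, for every $\varepsilon>0$,
$$f(\zeta)\le L+Cs^{1/p}E^{1/p'}\le L+\varepsilon B(\zeta)+C_\varepsilon E,$$
with $C_\varepsilon$ independent of $\zeta$ and $u$. Thus $f-\varepsilon B\le L_j$ for large $j$, and hence $f-\varepsilon B\le L_j^{bc}$. Letting $\varepsilon\to0$ proves the first assertion.

By H(L)(i) and (4.4), $\widehat L\le CB$ on $K$. So for $f$ as above, $f-CB\le0$ on $K$, and therefore on $K^{bc}$. If $\zeta\notin K^{bc}$, choose $f\in\mathcal F$ with $f|_K\le0<f(\zeta)$. All positive multiples of $f$ lie below $\widehat L$, so $\widehat L^{bc}(\zeta)=+\infty$. ∎

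In particular, for $(x,\sigma,\rho)\in W_p\times L^{p'}(Q)^2$, the inclusion in (4.1) holds if and only if $J_r(x,\sigma,\rho)<\infty$.

**Proposition 4.3.** *Suppose that $x_n\rightharpoonup x$ in $W_p$, that $\partial_tx_n-\partial_z\sigma_n=\rho_n$, and that*
$$\zeta_n=(\partial_zx_n,\sigma_n,\rho_n)\rightharpoonup\zeta=(x_z,\sigma,\rho)\quad\text{in }Z.$$
*If $\zeta_n$ generates $\nu$, then for a.e. $\omega$,*
$$f(\zeta(\omega))\le\langle\nu_\omega,f\rangle\quad\text{for all }f\in\mathcal F.\tag{4.5}$$

*Proof.* For a.e. $\omega$, the measure $\nu_\omega$ has barycentre $\zeta(\omega)$ and integrates the function $[\,\cdot\,]$.

*Step 1: $f=f(\xi,\sigma)$ is separately convex and $1$-Lipschitz.* Let $R\subset Q$ be an open square of side $\ell$ on which $z_0<z<z_0+\ell$. Put
$$\tau_n=\sigma_n-\sigma+\int_{z_0}^z(\rho_n-\rho)(t,z')\,dz'.$$
Then $\partial_t(x_n-x)=\partial_z\tau_n$ in $R$. So there is $\phi_n\in W^{1,p'}(R)$ with mean zero such that $\partial_z\phi_n=x_n-x$ and $\partial_t\phi_n=\tau_n$. These derivatives tend weakly to zero, so $\phi_n\to0$ in $L^1(R)$ by Rellich's theorem. Also $\partial_z\phi_n\to0$ in $L^1(R)$, by the compact embedding of $W_p$.

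Let $\chi\in C_c^\infty(R;[0,1])$. As $f$ is Lipschitz, Theorem 3.3 applies to $\chi\phi_n$ by mollification. Write $\eta_n=(\partial_zx_n,\sigma_n)$ and $\eta=(x_z,\sigma)$. For every $\bar\eta\in\mathbb R^2$,

$$
\begin{aligned}
|R|f(\bar\eta)&\le\int_Rf\big(\bar\eta+\chi\,(\partial_zx_n-x_z,\ \tau_n)\big)+o(1)\\
&\le\int_R\Big(f(\eta_n)+|\eta-\bar\eta|+(1-\chi)|\eta_n-\eta|+\ell|\rho_n-\rho|\Big)+o(1).
\end{aligned}
$$

Let $r$ be the weak $L^1(Q)$ limit of $|\rho_n-\rho|$. Letting $n\to\infty$ and then $\chi\uparrow1$, we obtain
$$f(\bar\eta)\le\frac1{|R|}\int_R\big(\langle\nu,f\rangle+|\eta-\bar\eta|+\ell r\big).$$
Shrink $R$ to a common Lebesgue point $\omega$ of $\langle\nu,f\rangle$, $\eta$ and $r$, and take $\bar\eta=\eta(\omega)$. This proves the inequality in (4.5) for $f$, almost everywhere.

The functions of this step which vanish at $0$ form a separable set under locally uniform convergence. By dominated convergence, one null set serves for all of them. Fix $\omega$ outside the exceptional sets and write $\zeta(\omega)=(\xi_0,\sigma_0,\rho_0)$.

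*Step 2: $f$ is biconvex and Lipschitz.* Let $\lambda$ be a subgradient of $f(\xi_0,\sigma_0,\cdot)$ at $\rho_0$, and put
$$\tilde f(\xi,\sigma)=\inf_\rho\big(f(\xi,\sigma,\rho)-\lambda\rho\big).$$
This function is finite at $(\xi_0,\sigma_0)$, hence finite and Lipschitz everywhere. It is separately convex, because partial minimization preserves convexity. By Step 1,
$$\langle\nu_\omega,f\rangle-\lambda\rho_0\ge\langle\nu_\omega,\tilde f\rangle\ge\tilde f(\xi_0,\sigma_0)=f(\zeta(\omega))-\lambda\rho_0.$$

*Step 3: $f\in\mathcal F$.* For $s\ge1$ define the norm
$$|\zeta|_s=\max\{s^{-1/p}|\xi|,\ s^{-1/p'}|\sigma|,\ s^{-1/p'}|\rho|\}.$$
There is $C_1$, independent of $s$, such that $|f|<C_1s$ where $|\zeta|_s\le4$. The convex function $l_s=C_1s(|\zeta|_s-2)$ lies below $f$ where $|\zeta|_s\le1$, and above $f$ where $3\le|\zeta|_s\le4$.

Put $f_s=\max\{f,l_s\}$ where $|\zeta|_s<4$, and $f_s=l_s$ elsewhere. This function is Lipschitz, and it is biconvex because convexity is a local property. It equals $f$ where $|\zeta|_s\le1$. Elsewhere $|f_s|\le C_1s|\zeta|_s\le C_1[\zeta]$. Apply Step 2 to $f_s$ and let $s\to\infty$, using dominated convergence. ∎

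For $(x_n,u_n)\in P$ write $\sigma_n=a(\omega,x_n,\partial_zx_n,u_n)$ and $\rho_n=g(\omega,x_n,\partial_zx_n,u_n)$. The notation
$$(x_n,u_n)\rightsquigarrow(x,\sigma,\rho)$$
means that $x_n\rightharpoonup x$ in $W_p$ and $(\sigma_n,\rho_n)\rightharpoonup(\sigma,\rho)$ in $L^{p'}(Q)^2$.

**Proposition 4.4.** *If hypotheses (H) hold, then every sequence in $P$ has a subsequence converging in this sense. If $(x_n,u_n)\rightsquigarrow(x,\sigma,\rho)$, then*
$$(x,\sigma,\rho)\in P_r\quad\text{and}\quad J_r(x,\sigma,\rho)\le\liminf_nJ(x_n,u_n).$$

*Proof.* The first assertion follows from Lemma 2.3(i) and H(a,g)(i). For the second, note that the equation and the initial condition pass to the weak limit. Choose a subsequence which realizes the lower limit and along which $\zeta_n=(\partial_zx_n,\sigma_n,\rho_n)$ generates $\nu$.

We have $x_n\to x$ in $L^p(Q)$ and $J(x_n,u_n)\ge\int_QL_j(\omega,x_n,\zeta_n)$. Proposition 4.3 gives
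$$\liminf_nJ(x_n,u_n)\ge\int_Q\langle\nu_\omega,L_j(\omega,x,\cdot)\rangle\ge\int_QL_j^{bc}(\omega,x,x_z,\sigma,\rho).$$
Let $j\to\infty$, using Proposition 4.2 and monotone convergence. Since $J$ is bounded on $P$, the value $J_r(x,\sigma,\rho)$ is finite. So $(x,\sigma,\rho)\in P_r$. ∎

**Proposition 4.5.** *If hypotheses (H) hold and $(x,\sigma,\rho)\in P_r$, then there are $(x_j,u_j)\in P$ such that*
$$x_j\to x\ \text{ in }C(T;H),\qquad(x_j,u_j)\rightsquigarrow(x,\sigma,\rho),\qquad J(x_j,u_j)\to J_r(x,\sigma,\rho).$$

*Proof.* *Step 1: approximate solutions.* Put $\zeta=(x_z,\sigma,\rho)$. Let $(\zeta_i^*)$ be dense in $Z^*$, with $\zeta_1^*=(\sigma,x_z,0)$. By Proposition 4.1 there are $e_j=(\partial_z^2\varphi_j,\partial_t\varphi_j,\theta_j)\in\mathcal E$ with
$$\|\partial_z\varphi_j\|_\infty<\tfrac1j,\qquad|\langle\zeta_i^*,e_j\rangle|<\tfrac1j\quad(i\le j),$$
$$\int_QL_j(\omega,x,\zeta+e_j)\le J_r(x,\sigma,\rho)+\tfrac1j.$$

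Let $v_j\in U(\cdot,x)$ be a measurable minimizer in the definition of $L_j(\omega,x,\zeta+e_j)$. Put $y_j=x+\partial_z\varphi_j$ and $E_j=E(\omega,x,\zeta+e_j,v_j)$. Denote by $\bar a_j,\bar g_j,\bar L_j$ the values of $a,g,L$ at $(\omega,x,\partial_zy_j,v_j)$. Then

$$\limsup_j\int_Q\bar L_j\le J_r(x,\sigma,\rho),\qquad\int_QE_j\to0.\tag{4.6}$$

Because $\int_Q\partial_z^2\varphi_j\,\partial_t\varphi_j=0$, we have
$$\int_QB(\zeta+e_j)=\int_QB(\zeta)+c_2\langle\zeta_1^*,e_j\rangle.$$
By (4.4), $e_j$ is bounded in $Z$, and so $e_j\rightharpoonup0$. Consequently $y_j(0)=x_0$ and
$$\partial_ty_j=\partial_z(\bar a_j+\varepsilon_j)+\bar g_j+\delta_j,$$
where $\varepsilon_j=\sigma+\partial_t\varphi_j-\bar a_j$ tends to $0$ strongly in $L^{p'}(Q)$, and $\delta_j=\rho-\bar g_j$ tends to $0$ weakly in $L^{p'}(Q)$.

*Step 2: exact solutions.* Let $\tilde x_j=\mathcal S(v_j)$, with flux $\tilde a_j$ and source $\tilde g_j$, and put $d_j=\tilde x_j-y_j$. The energy identity reads

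$$
\begin{aligned}
&\tfrac12\|d_j(t)\|_H^2+\int_{Q_t}\Big((\tilde a_j-\bar a_j)\,\partial_zd_j-(\tilde g_j-\bar g_j)(\tilde x_j-x)\Big)\\
&\qquad=\int_{Q_t}\Big(\varepsilon_j\,\partial_zd_j-\delta_jd_j+(\tilde g_j-\bar g_j)(x-y_j)\Big).
\end{aligned}
$$

The right side tends to zero uniformly in $t$. For the first and third terms this follows from Hölder's inequality. For the second, the functions $1_{Q_t}d_j$ with $t\in T$, $j\in\mathbb N$ form a relatively compact subset of $L^p(Q)$, and $\delta_j\rightharpoonup0$.

By H(a,g)(ii), the integrand on the left is at least $c_0|\partial_zd_j|^p-k(|d_j|+1/j)^2$. Gronwall's inequality gives $d_j\to0$ in $C(T;H)\cap L^p(T;X)$. In particular $\mathcal S(v_j)\to x$ in $L^2(Q)$.

*Step 3: the feedback constraint.* Lemma 2.3(ii), with $y=x$, gives $(x_j,u_j)\in P$ with $u_j\sim v_j$ and $u_j-v_j\to0$ in $L^2(Q)$. As $Y$ is bounded, this convergence also holds in $L^p(Q)$. By (2.1) and Step 2,
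$$x_j-y_j\to0\quad\text{in }C(T;H)\cap L^p(T;X).$$
Thus $x_j\to x$ in $C(T;H)$ and in $L^p(Q)$, and weakly in $W_p$.

Since $a$ and $g$ are Carathéodory and their arguments are bounded in $L^p$, the differences $\sigma_j-\bar a_j$ and $\rho_j-\bar g_j$ tend to zero in measure. They are bounded in $L^{p'}(Q)$, so they tend to zero weakly. Hence $(x_j,u_j)\rightsquigarrow(x,\sigma,\rho)$.

Finally, H(L)(ii) and Hölder's inequality give $J(x_j,u_j)-\int_Q\bar L_j\to0$. Convergence of the costs now follows from (4.6) and Proposition 4.4. ∎

**Theorem 4.6.** *If hypotheses H(a,g), H(U), H(L) and H₀ hold, then (4.1) is an admissible relaxation of (1.1). More precisely:*

(a) *Every $(x,u)\in P$, with its flux $\sigma$ and source $\rho$, gives $(x,\sigma,\rho)\in P_r$ with $J_r(x,\sigma,\rho)\le J(x,u)$.*

(b) *The relaxed states form the closure of the original states in $C(T;H)$. The set $P_r$ consists exactly of the limits of sequences in $P$ in the sense of $\rightsquigarrow$, and on $P_r$,*
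$$J_r(x,\sigma,\rho)=\min\Big\{\liminf_nJ(x_n,u_n):P\ni(x_n,u_n)\rightsquigarrow(x,\sigma,\rho)\Big\}.$$

(c) *Problem (4.1) has a solution, and $m_r=m$.*

*Proof.* Part (a) holds because $K\subseteq K^{bc}$ and $\widehat L^{bc}\le\widehat L$. Part (b) follows from Propositions 4.4 and 4.5.

For (c), Proposition 4.5 gives $m\le m_r$. Proposition 4.4, applied to a minimizing sequence of (1.1), gives an element of $P_r$ with $J_r\le m$. This element is optimal and $m_r=m$. ∎

**Remark 4.7.** Suppose that $a$ does not depend on $u$, and that $g$ and $L$ do not depend on $\xi$. The functions $-(\xi-\eta)(\sigma-a(\omega,x,\eta))$, $\eta\in\mathbb R$, belong to $\mathcal F$ and are nonpositive on $K$. They force $\sigma=a(\omega,x,\xi)$ on $K^{bc}$. There $\widehat L^{bc}$ is the second conjugate of $\widehat L$ with respect to $\rho$, so we recover a convex relaxation of the kind used in [3].

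**Example 4.8** (Convexification in the control fails). Let $p=2$, $u\in Y_1=\{1,2\}$, and let $Y_2$ be a point. Take $a=u\xi$, $g=3$, $x_0(z)=z(1-z)$ and
$$L=|x-x_0|^2+|u\xi-\tfrac32x_0'|^2.$$
The point $(\frac23\sigma,\sigma,3)$ lies on the segment joining the points $(\frac12\sigma,\sigma,3)$ and $(\sigma,\sigma,3)$ of $K$. For $x=x_0$ and $\sigma=\frac32x_0'$, the function $\widehat L$ vanishes at both ends. So the stationary triple $(x_0,\frac32x_0',3)$ belongs to $P_r$ and has cost zero. Hence $m=0$.

Now allow $u\in[1,2]$ and replace $L$ by the second conjugate in $u$ of its restriction to $\{1,2\}$. The infimum is still zero. A pair of zero cost would have $x\equiv x_0$, but then the integrand equals $\frac14|x_0'|^2$ for every $u\in[1,2]$. So the convexified problem has no solution.

**Example 4.9** (The div–curl identity does not suffice). Let $p=2$, $a=\xi+u$ with $|u|\le3$, $g=0$ and $L=\xi^+(\xi+u)^+$. Since $\xi^+\sigma^+\in\mathcal F$, we have $\widehat L^{bc}(1,1,0)=1$. On the other hand, the measure
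$$\tfrac49\delta_{(3,0,0)}+\tfrac49\delta_{(0,3,0)}+\tfrac19\delta_{(-3,-3,0)}$$
is carried by $K$, has barycentre $(1,1,0)$, gives $\xi\sigma$ the mean value $1$, and has cost zero. Thus weak continuity of $\xi\sigma$ alone yields only the lower bound $0$ at this point.

**Remark 4.10.** Theorem 3.3 fails for vector-valued $\varphi$. For $\varphi=(\cos(z-t),\sin(z-t))$, the bilinear expression $\varphi^1_t\varphi^2_{zz}$ has mean $-\frac12$, and cutting off on a large square violates (1.2).

In two space dimensions, a stationary pair $(\nabla x,\sigma)$ with $\operatorname{div}\sigma=0$ becomes the gradient of a planar map after $\sigma$ is rotated by a right angle. The directions with $\xi\cdot\sigma=0$ become the rank-one directions. The analogue of Theorem 3.3 for such pairs would therefore contain a positive answer to Morrey's problem for $2\times2$ matrices, which we do not address.
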